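\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\WF}{\mathrm{WF}}

\title{Generic Identification of Endogenous Spillovers Far from the Cutoff in Spatial Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper asks what a regression discontinuity design (RDD) reveals about endogenous spillovers when the spillover radius is held fixed. Each unit responds to its own treatment and to the mean outcome and mean treatment within a known radius. The response is an unknown contraction, analytic in the mean outcome, that varies smoothly but otherwise freely with location. We show that the endogenous effect is unidentified almost everywhere if the running variable is scalar, or if the border is a line or a circle in the plane. For every other smooth simple closed border, and for every border with a corner, the conclusion is reversed at all radii below a threshold that depends only on the border. Generically, one cross-section then identifies the entire reaction function at every location, however far from the border. Here generically means almost surely after an arbitrarily small random perturbation of the response, and for almost every strength of interactions. If treatment and exposure act in the same analytic way at all locations, the total treatment effect is identified too. Least squares over a compact class is consistent in these cases. We do not obtain rates.
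\end{abstract}

\section{Introduction}

A regression discontinuity design (RDD) rests on one idea: treatment changes abruptly at a cutoff, while everything else changes gradually. Without spillovers, this identifies the effect of treatment at the cutoff (Hahn, Todd and van der Klaauw 2001). It says nothing about units elsewhere, and this is usually accepted as the price of the design's credibility.

With spillovers, units elsewhere matter. Manski (1993) distinguishes exogenous spillovers, which run through neighbors' treatments, from endogenous spillovers, which run through neighbors' outcomes. The second kind is passed on from neighbor to neighbor. Take the study of cell phone coverage and electoral fraud in Gonzalez (2021). If fraud at a polling station responds to fraud nearby, then the effect of universal coverage on any one station depends on how stations react throughout the country. These reactions are hard to learn. Neighbors' mean outcome is a function of location, and location may affect outcomes in many other ways. This is Manski's reflection problem.

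Auerbach, Cai and Rafi (2024) brought endogenous spillovers into RDD. They study a linear-in-means model in which neighbors are the units within a radius $r$ in a scalar running variable, and they estimate the spillover coefficients at the cutoff as $r$ shrinks with the bandwidth. Shrinking the radius makes the problem local again. It leaves open what the design identifies in a given population, where $r$ is a fixed number.

This paper answers that question in a nonparametric version of their model. We keep the continuum of agents and the neighborhoods of known radius. We let the outcome be an unknown smooth function of location, neighbors' mean outcome and neighbors' mean treatment, with one function for treated units and one for controls. Both are contractions in the mean outcome. Any smooth spatial confounder is therefore allowed, and every location may have its own reaction function.

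There are two main contributions. The first is an exact criterion. The endogenous effect is identified everywhere if and only if neighbors' mean outcome fails to be $C^\infty$ on every open set (Theorem \ref{thm:criterion}). This sounds unattainable, and in the simplest designs it is. The endogenous effect is unidentified outside a null set if the running variable is scalar or if the border is a line or a circle. The same holds for linear-in-means models with a smooth closed border (Theorem \ref{thm:negative}).

The second contribution shows that these cases are exceptional. In the plane, take any smooth simple closed border other than a circle, or any border with a corner. Fix any radius below a threshold determined by the border. Then the criterion holds for generic responses that are analytic in the mean outcome, and the whole reaction function is identified at every location (Theorem \ref{thm:main}). Genericity is meant in a measure-theoretic sense, made precise in Section \ref{sec:main}. If treatment and exposure act in the same analytic way everywhere, the outcomes under every treatment assignment are identified (Theorem \ref{thm:total}). Under known derivative bounds and a known density, they can be estimated consistently (Theorem \ref{thm:consistency}).

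The mechanism is simple to describe. The jump at the border leaves a weaker singularity in outcomes at distance $r$, a still weaker one at distance $2r$, and so on. We call these echoes. In the plane, two echoes can cross. A nonlinear response turns the crossing point into a new source, whose echoes spread in circles and cross others in turn. We prove that this process generically reaches every open set. Each singularity is variation in neighbors' outcomes that no smooth confounder can imitate.

This paper adds to a small literature on RDD with interference. Aronow, Basta and Halloran (2017) study direct effects under local randomization. Dal Torrione, Arduini and Forastiere (2024) identify direct and indirect effects on the boundaries where a unit's effective treatment changes. Work on geographic designs (Keele and Titiunik 2015; Cattaneo, Titiunik and Yu 2025) also targets effects on the border. Extrapolation away from a cutoff usually relies on covariates, as in Angrist and Rokkanen (2015). Our use of singularities weaker than jumps is in the spirit of the regression kink design (Card, Lee, Pei and Weber 2015).

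The paper also relates to work on the reflection problem. Echoes are a continuum counterpart of the peers-of-peers instruments of Bramoull\'e, Djebbari and Fortin (2009). Brock and Durlauf (2001, 2007) showed that nonlinearity can deliver identification. Nonlinearity alone does not suffice here, because location enters without restriction. The proof borrows from the theory of nonlinear waves, as we explain in Section \ref{sec:main}.

Section \ref{sec:framework} sets out the framework. Section \ref{sec:reflection} gives the criterion and the negative results. Section \ref{sec:planar} contains the main theorem and its consequences, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

Throughout, smooth means $C^\infty$. A function is \emph{nowhere smooth} if it is not smooth on any nonempty open set. We write $B(x,\eta)$ for the open disc with center $x$ and radius $\eta$. The assignments $\boldsymbol\iota$ and $\mathbf 0$ treat everyone and no one.

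\section{Econometric Framework}\label{sec:framework}

\subsection{Potential Outcomes}

Agents are indexed by their location $z\in\R^2$, which has a smooth, strictly positive density $f$. We use the whole plane so that the border is the only source of discontinuity. For a fixed and known radius $r>0$, the neighborhood mean of a function $g$ is
\[
Gg(z)=\frac{\int_{B(z,r)}g(u)f(u)\,du}{\int_{B(z,r)}f(u)\,du}.
\]

\begin{assump}[Potential Outcomes]\label{a:model}
Under a measurable assignment $d:\R^2\to\{0,1\}$, the outcome is $Y_d=dY_d^++(1-d)Y_d^-$, where
\[
Y_d^\pm(z)=F^\pm\big(z,\mu_d(z),\nu_d(z)\big),\qquad \mu_d=GY_d,\qquad \nu_d=Gd.
\]
The functions $F^\pm(z,y,v)$ are smooth on $\R^2\times[-1,1]\times[0,1]$, with $\sup|F^\pm|<1$ and $\sup|\partial_yF^\pm|<1$.
\end{assump}

We call such a pair $F=(F^+,F^-)$ a \emph{structure}. By the contraction mapping theorem, each assignment has a unique equilibrium $Y_d$ with values in $[-1,1]$. A structure is \emph{analytic} if, for some complex neighborhood $\Omega$ of $[-1,1]$, both $F^\pm$ extend to bounded smooth functions on $\R^2\times\Omega\times[0,1]$ that are holomorphic in $y$. No analyticity in $z$ is assumed, so the response at one location places no restriction on the response at another.

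The specification of Auerbach, Cai and Rafi (2024) is
\begin{equation}\label{eq:lim}
F^\pm(z,y,v)=m^\pm(z)+\delta(z)y+\gamma(z)v.
\end{equation}
With bounded smooth coefficients and $\sup|\delta|<1$, it is an analytic structure after the outcome is rescaled.

\subsection{Parameters of Interest}

Let $D$ be the assignment made by the design. We write $Y,\mu,\nu$ for $Y_D,\mu_D,\nu_D$.

\begin{definition}
The \emph{reaction function} at $z$ is
\[
R(z,y)=D(z)F^+(z,y,\nu(z))+(1-D(z))F^-(z,y,\nu(z)).
\]
The \emph{endogenous effect} at $z$ is $\delta(z)=\partial_yR(z,\mu(z))$. The \emph{total treatment effect} at $z$ is $\tau_{\rm TOT}(z)=Y_{\boldsymbol\iota}(z)-Y_{\mathbf 0}(z)$.
\end{definition}

The reaction function gives the outcome that agent $z$ would have if neighbors averaged $y$. The data show a single point on each agent's curve, namely $Y(z)=R(z,\mu(z))$. The function $\delta$ determines the social multiplier: a small additive shock $g$ changes outcomes by $(I-\delta G)^{-1}g$ to first order.

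\subsection{The Border}

\begin{assump}[Border]\label{a:border}
$D$ is the indicator of a closed set with boundary $\Sigma$. Apart from a locally finite set of exceptions, every point of $\Sigma$ has a neighborhood in which the treated set is one side of a smooth curve.
\end{assump}

We call the non-exceptional points of $\Sigma$ smooth points.

\subsection{Sampling}

\begin{assump}[Sampling]\label{a:sampling}
We observe i.i.d.\ pairs $(Y_i,Z_i)$, where $Z_i$ has density $f$ and $Y_i=Y(Z_i)+\varepsilon_i$, with $E[\varepsilon_i\mid Z_i]=0$ and $E\varepsilon_i^2<\infty$.
\end{assump}

The distribution of the data determines $f$, and it determines $Y$ almost everywhere. Two structures are \emph{observationally equivalent} if they generate the same $Y$ almost everywhere. They then have the same $\mu$. A parameter is \emph{identified} at $F$ if it has the same value at every structure that is observationally equivalent to $F$. We say so explicitly when the comparison is limited to a subclass. Assumptions \ref{a:model}--\ref{a:sampling} are maintained from here on.

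\section{The Reflection Problem at a Fixed Radius}\label{sec:reflection}

\subsection{A Criterion for Identification}

\begin{theorem}\label{thm:criterion}
Let $F$ be a structure.
\begin{itemize}
\item[(a)] If $\mu$ is smooth near a point $z_0\notin\Sigma$, then $\delta(z_0)$ is not identified. If $F$ is analytic, or of the form \eqref{eq:lim}, this remains true within the same class.
\item[(b)] If $\mu$ is nowhere smooth, then $\partial_y^kR(z,\mu(z))$ is identified for every $k\ge0$ and every $z\notin\Sigma$. If $F$ is also analytic, then $R(z,y)$ is identified among analytic structures for every $z\notin\Sigma$ and every $y\in[-1,1]$.
\end{itemize}
\end{theorem}

In case (b), the values at a smooth point of the border follow by taking one-sided limits. Part (a) is the reflection problem: a smooth $\mu$ can be absorbed into the effect of location. For part (b), suppose two reaction functions with different slopes both fit the data. Then $\mu(z)$ is the point at which they cross, and such a crossing point moves smoothly with $z$.

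\subsection{Designs in Which Identification Fails}

\begin{theorem}\label{thm:negative}
In each of the following cases, $\mu$ is smooth outside a closed set of Lebesgue measure zero, so that $\delta(z)$ is unidentified for almost every $z$:
\begin{itemize}
\item[(a)] $\R^2$ is replaced by $\R$, and $D(z)=\mathbf 1\{z\ge0\}$;
\item[(b)] $\Sigma$ is a line or a circle;
\item[(c)] $\Sigma$ is a smooth simple closed curve and $F$ has the form \eqref{eq:lim}.
\end{itemize}
\end{theorem}

Cases (a) and (b) cover every structure, however nonlinear. The echoes there are points, parallel lines or concentric circles, so they never cross. In case (c) they may cross, but they pass through each other without interacting.

\begin{remark}\label{rem:total}
The failure extends to total effects, even if the direct effect is known to be constant. Take \eqref{eq:lim} with constant coefficients, $\delta>0$ and $\tau+\gamma>0$, where $\tau=m^+-m^-$. Let $\psi\ge0$ be a nonzero bump function supported where $\mu$ is smooth. Adding $\epsilon\psi(z)(y-\mu(z))$ to $F^\pm$ leaves the data unchanged. It turns the total effect into $\sum_{j\ge0}((\delta+\epsilon\psi)G)^j(\tau+\gamma)$, which is strictly increasing in small $\epsilon\ge0$ at every location.
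\end{remark}

\section{Identification from a Planar Border}\label{sec:planar}

\subsection{Main Result}\label{sec:main}

We need a condition on the border that makes two echoes cross.

\begin{assump}[Two Contact Points]\label{a:disc}
There is an open disc, disjoint from $\Sigma$, whose boundary meets $\Sigma$ at exactly two points. These are smooth points, they are not antipodal, and the center of the disc is not the center of curvature of $\Sigma$ at either of them.
\end{assump}

\begin{proposition}\label{prop:border}
Assumption \ref{a:disc} holds if $\Sigma$ is a smooth simple closed curve other than a circle. It also holds if $\Sigma$ has a corner, that is, a point near which it consists of two smooth arcs meeting at an angle in $(0,\pi)$.
\end{proposition}

By Theorem \ref{thm:negative}(c), no condition of this kind can give identification at every structure. We therefore ask what happens after a small random perturbation, in the spirit of prevalence (Hunt, Sauer and Yorke 1992).

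Fix any countable family of real functions $\psi\in C_c^\infty(\R^2)$ with the following property: for every $x$ and every $\eta>0$, some member is nonzero at $x$ and supported in $B(x,\eta)$. Let $h_0=(1,0)$, which is a constant direct effect. Let $h_1,h_2,\dots$ list the pairs $(\psi(z)y,\psi(z)y)$ and $(\psi(z)y^2,\psi(z)y^2)$. This list does not depend on the border, the radius or the structure.

\begin{definition}[Perturbed Structures]\label{def:perturb}
Let $F$ be an analytic structure. Let $t_0,t_1,\dots$ be independent random variables with atomless laws and $|t_j|\le\epsilon_j$. The constants $\epsilon_j>0$ are any constants small enough that
\[
F_t=F+\sum_jt_jh_j
\]
converges uniformly with each of its derivatives and is always an analytic structure. For an \emph{interaction strength} $s\in(0,1]$, let $F_{t,s}(z,y,v)=F_t(z,sy,v)$.
\end{definition}

\begin{theorem}\label{thm:main}
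Suppose Assumption \ref{a:disc} holds. There is $r_0>0$, depending only on $\Sigma$, such that the following is true for every $r\in(0,r_0]$ and every analytic structure $F$. With probability one, for Lebesgue-almost every $s\in(0,1]$, the mean outcome $\mu$ generated by $F_{t,s}$ is nowhere smooth.

At each such structure and for every $z\notin\Sigma$, the endogenous effect $\delta(z)$ is identified among all structures, and the reaction function $R(z,\cdot)$ is identified among analytic structures.
\end{theorem}

The radius is fixed in Theorem \ref{thm:main}. The threshold $r_0$ is used only to find two crossings of echoes in a suitable position. Since the $\epsilon_j$ can be tiny and $s$ can be close to one, every analytic structure is a limit of structures at which identification holds. For smooth simple closed borders and small radii, Theorems \ref{thm:negative} and \ref{thm:main} give a complete classification. A circle never identifies the endogenous effect outside a null set. Every other border generically identifies it everywhere.

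The proof has three steps. The first is geometric. Two echoes cross at a point $o$, which then emits a circular echo of radius $2r$. A third echo crosses this circle at a point $p_0$. The echoes of $p_0$ cut the circle at a new point $p_1$, those of $p_1$ cut it at $p_2$, and so on. The map $p_\ell\mapsto p_{\ell+1}$ is an irrational rotation. So these sources are dense in the circle, and their echoes are dense in the plane.

The second step rules out cancellation. The equilibrium has a power series expansion indexed by trees of influence, and many trees contribute to each coefficient. For each open set we find a coefficient in which, up to ordering, exactly one tree is singular at a chosen point of that set. The third step uses analytic continuation in $s$ to pass from this coefficient to the equilibrium itself. Interactions therefore need not be weak.

\begin{remark}
The theorem has three limitations. It does not certify any particular parametric model. It uses the sharp edge of the neighborhoods: with smooth, compactly supported weights, $\mu$ would be smooth and the argument for Theorem \ref{thm:criterion}(a) would apply everywhere. Finally, distant echoes are very faint, and the theorem says nothing about the sample size needed to detect them.
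\end{remark}

\subsubsection*{Relation to Existing Work}

Auerbach, Cai and Rafi (2024) recover $\delta$ at the cutoff in model \eqref{eq:lim}, along a sequence of populations in which $r\to0$. They need little smoothness, and they provide confidence intervals. Theorem \ref{thm:negative}(a) does not contradict their results, because it holds $r$ fixed. Theorem \ref{thm:main} needs much more smoothness and is generic. In return it concerns one population, drops linearity, and covers all locations. Their application is planar, with circular neighborhoods, and our results show that the dimension matters for what can be learned.

It is well known that crossing singularities create new ones in nonlinear wave equations (Rauch and Reed 1982; Melrose and Ritter 1985), and Beals (1983) constructed solutions whose singularities fill a solid cone. Kurylev, Lassas and Uhlmann (2018) use such interactions to make artificial point sources, which they isolate by differentiating in several small parameters. We take both ideas from that literature. In their active problem the observer chooses the sources and repeats the experiment. Here there is one border and one equilibrium. The new ingredients are the dense cascade of sources, the proof that it does not cancel, and its use for identification.

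\subsection{Total Treatment Effects}

The values of $F^+$ at control locations never enter the data. Some homogeneity is therefore needed to predict the effect of a new assignment.

\begin{definition}
An analytic structure has \emph{homogeneous treatment response} if
\[
F^\pm(z,y,v)=\Phi(z,y)+\Psi^\pm(y,v),
\]
where $\Psi^\pm(y,\cdot)$ is real-analytic on $[0,1]$ for each $y$.
\end{definition}

Baseline outcomes and reactions to neighbors still vary freely with location, through $\Phi$. Treatment, exposure and neighbors' outcomes may interact, through $\Psi^\pm$. The class is preserved by the perturbations in Definition \ref{def:perturb}.

\begin{theorem}\label{thm:total}
The threshold $r_0$ in Theorem \ref{thm:main} can be chosen so that the following also holds for $r\le r_0$. If $F$ has homogeneous treatment response and $\mu$ is nowhere smooth, then $F$ is identified within that class. Hence so are $Y_d$ for every assignment $d$ and $\tau_{\rm TOT}(z)$ for every $z$. In particular, for any $F$ in the class, this holds at $F_{t,s}$ with probability one for almost every $s$.
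\end{theorem}

The structures in Remark \ref{rem:total} all have homogeneous treatment response. So homogeneity alone does not identify total effects.

\subsection{Consistency}

Fix a bounded convex complex neighborhood $\Omega$ of $[-1,1]$, a number $\bar\delta<1$ and constants $M_0,M_1,\dots$. Consider the analytic structures whose derivatives of order $k$ are bounded by $M_k$ on $\R^2\times\Omega\times[0,1]$, and which satisfy $|F^\pm|\le\bar\delta$ and $|\partial_yF^\pm|\le\bar\delta$ for $y\in[-1,1]$. Let $\mathcal K$ be a set of such structures that is closed under locally uniform convergence. Treat $f$ as known, and let $\hat F$ minimize $\sum_i(Y_i-Y^{F'}(Z_i))^2$ over $F'\in\mathcal K$, where $Y^{F'}$ is the outcome generated by $F'$ under $D$.

\begin{theorem}\label{thm:consistency}
Suppose $F\in\mathcal K$ and $\mu$ is nowhere smooth. Almost surely, the reaction functions and endogenous effects of $\hat F$ converge to those of $F$, uniformly over $y\in[-1,1]$ and over $z$ in bounded subsets of $\R^2\setminus\Sigma$. Suppose also that Assumption \ref{a:disc} holds, $r\le r_0$, and all members of $\mathcal K$ have homogeneous treatment response. Then the implied estimates of every $Y_d$ and of $\tau_{\rm TOT}$ converge locally uniformly, almost surely.
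\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Endogenous spillovers are usually seen as a threat to RDD, because they make the effect of a policy depend on agents far from the cutoff. They also carry the discontinuity to those agents. With a scalar running variable, it reaches only isolated points. In the plane, for the borders and radii of Theorem \ref{thm:main}, it generically reaches every open set and identifies every agent's reaction function. Rates of convergence remain open, as does the question of whether the same conclusion holds within narrower families such as logit responses.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Angrist, J. and M. Rokkanen (2015). Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. \emph{J. Amer. Statist. Assoc.} 110, 1331--1344.
\item Aronow, P., N. Basta and M. E. Halloran (2017). The regression discontinuity design under interference: a local randomization-based approach. \emph{Observational Studies} 3, 129--133.
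\item Auerbach, E., Y. Cai and A. Rafi (2024). Regression discontinuity design with spillovers. arXiv:2404.06471.
\item Beals, M. (1983). Self-spreading and strength of singularities for solutions to semilinear wave equations. \emph{Ann. of Math.} 118, 187--214.
\item Bramoull\'e, Y., H. Djebbari and B. Fortin (2009). Identification of peer effects through social networks. \emph{J. Econometrics} 150, 41--55.
\item Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. \emph{Rev. Econ. Stud.} 68, 235--260.
\item Brock, W. and S. Durlauf (2007). Identification of binary choice models with social interactions. \emph{J. Econometrics} 140, 52--75.
\item Card, D., D. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83, 2453--2483.
\item Cattaneo, M., R. Titiunik and R. Yu (2025). Estimation and inference in boundary discontinuity designs: location-based methods. arXiv:2505.05670.
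\item Crasta, G. and I. Fragal\`a (2016). On the characterization of some classes of proximally smooth sets. \emph{ESAIM Control Optim. Calc. Var.} 22, 710--727. Numbering as in arXiv:1305.2810.
\item Dal Torrione, E., T. Arduini and L. Forastiere (2024). Regression discontinuity designs under interference. arXiv:2410.02727.
\item Gonzalez, R. (2021). Cell phone access and election fraud: evidence from a spatial regression discontinuity design in Afghanistan. \emph{Amer. Econ. J.: Applied Econ.} 13(2), 1--51.
\item Greenleaf, A. and G. Uhlmann (1993). Recovering singularities of a potential from singularities of scattering data. \emph{Comm. Math. Phys.} 157, 549--572.
\item Hahn, J., P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69, 201--209.
\item H\"ormander, L. (1983--85). \emph{The Analysis of Linear Partial Differential Operators I--IV}. Springer.
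\item Hunt, B., T. Sauer and J. Yorke (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 217--238.
\item Keele, L. and R. Titiunik (2015). Geographic boundaries as regression discontinuities. \emph{Political Analysis} 23, 127--155.
\item Kurylev, Y., M. Lassas and G. Uhlmann (2018). Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.} 212, 781--857.
\item Li, Y. Y. and L. Nirenberg (2005). The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton--Jacobi equations. \emph{Comm. Pure Appl. Math.} 58, 85--146.
\item Manski, C. (1993). Identification of endogenous social effects: the reflection problem. \emph{Rev. Econ. Stud.} 60, 531--542.
\item Melrose, R. and N. Ritter (1985). Interaction of nonlinear progressing waves for semilinear wave equations. \emph{Ann. of Math.} 121, 187--213.
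\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Rauch, J. and M. Reed (1982). Singularities produced by the nonlinear interaction of three progressing waves; examples. \emph{Comm. Partial Differential Equations} 7, 1117--1133.
\end{list}}

\appendix
\section{Appendix}

This appendix proves the results in the text, using lemmas that are stated in Appendix \ref{app:lemmas} and proved in Appendix \ref{app:lemmaproofs}. We write $\WF$ for the $C^\infty$ wave front set (H\"ormander, Chapter 8) and $\chi$ for the indicator of $B(0,r)$. Thus $Gg=\chi*(fg)/(\chi*f)$, and the denominator is smooth and positive. Since $\nabla\chi$ is a finite measure, convolution with $\chi$ maps locally bounded functions to locally Lipschitz ones, $C^k$ to $C^{k+1}$, and $H^k_{\rm loc}$ to $H^{k+1}_{\rm loc}$.

Let $S_\nu$ be the singular support of $\nu$. By Lemma \ref{lem:echo}(a), it lies in the union of the curves parallel to $\Sigma$ at distance $r$ and the circles of radius $r$ around the exceptional points. So $S_\nu$ is a closed null set.

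\subsection{Proof of Theorem \ref{thm:criterion}}

(a) Choose $\psi\in C_c^\infty$ with $\psi(z_0)=1$, supported where $\mu$ is smooth. For small $\epsilon$, the pair $\tilde F^\pm=F^\pm+\epsilon\psi(z)(y-\mu(z))$ is a structure. It is analytic, or of the form \eqref{eq:lim}, whenever $F$ is. The function $Y$ solves its equilibrium equation, so it is observationally equivalent to $F$. Its endogenous effect at $z_0$ is $\delta(z_0)+\epsilon$.

(b) Let $\tilde F$ be observationally equivalent to $F$, and put $H=R-\tilde R$. The set $O=\R^2\setminus(\Sigma\cup S_\nu)$ is open and dense, and $H$ is smooth on $O\times(-1,1)$. The function $\mu$ is continuous, with values in $(-1,1)$. We have $H(z,\mu(z))=0$ almost everywhere, hence everywhere on $O$.

Suppose $\partial_y^kH(z,\mu(z))=0$ on $O$. If $\partial_y^{k+1}H(z_0,\mu(z_0))\ne0$ at some $z_0\in O$, the implicit function theorem and the continuity of $\mu$ show that $\mu$ is smooth near $z_0$. This is excluded. By induction, all these derivatives vanish on $O$, and by continuity they vanish on $\R^2\setminus\Sigma$. If both structures are analytic, it follows that $H(z,\cdot)=0$ on $[-1,1]$. \qed

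\subsection{Proof of Theorem \ref{thm:negative}}

(a) Here $(\chi*g)'(z)=g(z+r)-g(z-r)$, and $\nu$ is smooth on $O=\R\setminus r\Z$. The outcome is continuous on $O$. If $Y\in C^k(O)$, then $\mu\in C^{k+1}(O)$, and so $Y\in C^{k+1}(O)$.

(b) Let $X$ be the vector field that generates translations along the line, or rotations about the center of the circle. Then $XD=0$, and $X$ commutes with convolution by $\chi$. So all $X^j\nu$ are locally bounded. If $X^jY$ is locally bounded for $j\le k$, then $X^{k+1}(\chi*(fY))=X(\chi*X^k(fY))$ is locally bounded. By the chain rule, so is $X^{k+1}Y$. Hence all $X^jY$ are locally bounded, and microlocal elliptic regularity gives
\[
\WF(Y)\subset\{(z,\xi):\xi\cdot X(z)=0\}.
\]
Note that $\xi\cdot X(z)$ does not change when $z$ moves in the direction $\xi$.

For the line $\{z_1=0\}$, let $O=\{z:z_1\notin r\Z\}$. For the circle $\{|z|=L\}$, let $O=\{z:|z|\notin\{0,L,-L\}+r\Z\}$. The set $O$ is open, has full measure, and misses $\Sigma\cup S_\nu$. If $z\in O$ and $\omega$ is a unit vector orthogonal to $X(z)$, then $z\pm r\omega\in O$.

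Suppose $Y\in C^k(O)$, which is true for $k=0$. Given $z\in O$, write $Y=g_1+g_2$, where $g_1\in C_c^k$ and $g_2$ is $Y$ times a smooth function that vanishes near $z\pm r\omega$. Then $Gg_1\in C^{k+1}$, and $Gg_2$ is smooth near $z$ by Lemma \ref{lem:echo}(a). So $\mu$ and $Y$ belong to $C^{k+1}(O)$.

(c) Let $\omega(a)$ be a unit normal at $a\in\Sigma$, and let
\[
\Lambda=\{(a+kr\omega(a),\lambda\omega(a)):a\in\Sigma,\ k\in\Z,\ \lambda\ne0\}.
\]
Its projection to $\R^2$ is a closed null set. The function $g=Dm^++(1-D)m^-+\gamma\nu$ has wave front set in $\Lambda$. By Lemma \ref{lem:echo}(a), so does each $(\delta G)^jg$. For every $K$,
\[
\mu=\sum_{j<K}G(\delta G)^jg+G(\delta G)^KY,
\]
and the last term is in $H^K_{\rm loc}$. Hence $\mu$ is smooth off the projection of $\Lambda$. \qed

\subsection{Proof of Proposition \ref{prop:border}}

Let $\Sigma$ be a smooth simple closed curve. For $a\in\Sigma$, let $\lambda(a)$ be the radius of the largest open disc that is enclosed by $\Sigma$ and tangent to it at $a$. The function $\lambda$ is continuous (Li and Nirenberg 2005). A bounded, simply connected planar domain of class $C^2$ with constant $\lambda$ is a disc (Crasta and Fragal\`a 2016, Theorem 6 and Corollary 10). So if $\Sigma$ is not a circle, the range of $\lambda$ contains an interval. We discard three null sets of radii.

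If a maximal disc osculates $\Sigma$ at a contact point, the curvature is stationary there, since otherwise $\Sigma$ would cross its osculating circle. The radius is then a critical value of the radius of curvature. If the disc has two antipodal contact points, its diameter is a critical value of $(a,a')\mapsto|a-a'|$ on pairs of distinct points of $\Sigma$. Both sets of radii are null by Sard's theorem. If the disc has three or more contact points, choose a triangle of them. The triangles of two different discs lie on opposite sides of their radical axis, so they have disjoint interiors. There are thus only countably many such discs.

Take a maximal disc whose radius has not been discarded. It has a second contact point, because a disc with a single, non-osculating contact could be enlarged. This disc satisfies Assumption \ref{a:disc}.

At a corner, extend the two arcs smoothly. The signed distances to them, taken positive inside the angle, have independent gradients at the corner. For small $\rho>0$, the point where both equal $\rho$ is the center of a disc of radius $\rho$ that satisfies Assumption \ref{a:disc}. \qed

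\subsection{Proof of Theorem \ref{thm:main}}

Take $r_0$ from Lemma \ref{lem:start}, and let $P_k$ be the polynomials defined in \eqref{eq:P}. Fix an open disc $U$, and take $J$ and $k$ from Lemma \ref{lem:tree}. Condition on $(t_j)_{j\notin J}$ and put $F'=F+\sum_{j\notin J}t_jh_j$. The map
\[
(t_j)_{j\in J}\mapsto P_k\Big(F'+\sum_{j\in J}t_jh_j\Big)
\]
is a polynomial whose coefficients are functions on $\R^2$. Its part of degree $k$ is $P_k(\sum_{j\in J}t_jh_j)$, so one of its coefficients is not smooth on $U$.

On the finite-dimensional span of the coefficients, choose a linear functional that is nonzero at this coefficient and vanishes on all functions that are smooth on $U$. Applying it gives a nonzero real polynomial that vanishes whenever $P_k(F_t)$ is smooth on $U$. The $t_j$ are independent and atomless, so this event has probability zero.

Thus, with probability one, for every disc $U$ with rational center and radius, some $P_k(F_t)$ is not smooth on $U$. For such $t$, Lemma \ref{lem:continuation} shows that the mean outcome of $F_{t,s}$ is smooth on a given rational disc only for a null set of $s$. A countable union proves the first claim. The second follows from Theorem \ref{thm:criterion}(b). \qed

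\subsection{Proof of Theorem \ref{thm:total}}

Fix a smooth point $a\in\Sigma$. Reduce $r_0$ so that the two open discs of radius $2r_0$ tangent to $\Sigma$ at $a$ miss $\Sigma$. Let $\Delta\Phi$ and $\Delta\Psi^\pm$ be the differences between the components of two observationally equivalent structures in the class. Fix $y$. By Theorem \ref{thm:criterion}(b),
\begin{equation}\label{eq:hom}
\Delta\Phi(z,y)+\Delta\Psi^\pm(y,\nu(z))=0\qquad(z\notin\Sigma),
\end{equation}
where the sign is given by $D(z)$.

Let $\omega$ be the unit normal at $a$ that points to the control side. By \eqref{eq:hom}, the function $g(x)=\Delta\Psi^-(y,\nu(a+x\omega))$ is smooth on $(0,2r)$. For $x\in[r,2r)$ we have $\nu(a+x\omega)=0$, so all derivatives of $g$ vanish at $r$. For $x$ slightly below $r$, the neighborhood of $a+x\omega$ contains a treated disc of diameter $r-x$, so $\nu(a+x\omega)\ge c(r-x)^2$ with $c>0$. If the analytic function $\Delta\Psi^-(y,\cdot)$ were not constant, we would get $|g(x)-g(r)|\ge c'(r-x)^{2k}$ for some $k$ and $c'>0$. This is a contradiction.

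The same argument with $1-\nu$ shows that $\Delta\Psi^+(y,\cdot)$ is constant. The two constants agree by \eqref{eq:hom} and the continuity of $\Delta\Phi$ at $a$. Then \eqref{eq:hom} shows that the two structures coincide. The last statement follows from Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:consistency}}

By the Arzel\`a--Ascoli theorem, $\mathcal K$ is compact under locally uniform convergence of all derivatives. Take two members of $\mathcal K$ and any assignment. Let $e(L)$ be the supremum over $|z|\le L$ of the absolute difference between their outcomes. Let $\Delta(L)$ be the corresponding supremum for the structures themselves. Then $e(L)\le\Delta(L)+\bar\delta e(L+r)$, and so, for every $K$,
\[
e(L)\le\frac{\Delta(L+Kr)}{1-\bar\delta}+2\bar\delta^K.
\]
Outcomes therefore depend continuously on the structure, locally uniformly in $z$.

The squared residual is continuous on the compact metrizable set $\mathcal K$ and is bounded by $(|\varepsilon_i|+2)^2$. By the uniform law of large numbers, its sample mean converges almost surely and uniformly to $E\varepsilon_i^2+\int(Y-Y^{F'})^2f$. Hence every limit point of $\hat F$ is observationally equivalent to $F$. By Theorem \ref{thm:criterion}(b), all limit points have the same $R$ and $\delta$ off $\Sigma$. Arguing along subsequences proves the first claim. Under the further conditions, $F$ is the only limit point by Theorem \ref{thm:total}, which proves the second. \qed

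\section{Auxiliary Lemmas}\label{app:lemmas}

\subsection{Fronts}

Let $\Gamma$ be a smooth curve through $x$. Choose coordinates $(\zeta_1,\zeta_2)$ centered at $x$ in which $\Gamma=\{\zeta_1=0\}$. A function $g$ is a \emph{front along $\Gamma$ on $B(x,\eta)$} if, on that disc,
\[
g=\int e^{i\zeta_1\theta}\sigma(\zeta_2,\theta)\,d\theta+\text{a smooth function},
\]
where $\sigma$ is a classical symbol whose leading homogeneous term is nonzero at $\zeta_2=0$ for both signs of $\theta$. In other words, $g$ is conormal to $\Gamma$ and elliptic over $x$. This notion does not depend on the coordinates (H\"ormander, Section 18.2). The \emph{order} of the front is the order of $\sigma$. A front is not smooth near $x$. Near a smooth point of $\Sigma$, the function $D$ is a front of order $-1$.

\begin{lemma}\label{lem:echo}
\begin{itemize}
\item[(a)] For locally bounded $g$, $\WF(Gg)\subset\{(z\pm r\xi/|\xi|,\xi):(z,\xi)\in\WF(g)\}$.
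\end{itemize}
In (b)--(d), let $\omega$ be a unit vector and let $\psi\in C_c^\infty(B(x,\eta))$ with $\psi(x)\ne0$. Let $\eta$ be small enough, depending only on $r$, $\omega$ and the curves.
\begin{itemize}
\item[(b)] Let $g$ be a front along $\Gamma$ on $B(x,\eta)$. Suppose $\omega$ is normal to $\Gamma$ at $x$, and $x+r\omega$ is not the center of curvature there. Then $G(\psi g)$ is a front on $B(x+r\omega,\eta)$ along the parallel curve, with order lower by $3/2$.
\item[(c)] Let $g_1,g_2$ be fronts on $B(x,\eta)$ along curves that cross transversally at $x$. Suppose $\omega$ is normal to neither curve at $x$. Then $G(\psi g_1g_2)$ is a front on $B(x+r\omega,\eta)$ along the circle $\{|z-x|=r\}$.
\item[(d)] If $g_1,g_2$ are fronts on $B(x,\eta)$ along the same curve, with orders below $-1$, then $\WF(\psi g_1g_2)$ lies in the conormal bundle of that curve.
\end{itemize}
\end{lemma}

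\subsection{Geometry}

\begin{lemma}\label{lem:start}
Under Assumption \ref{a:disc}, there is $r_0>0$ with the following property. For each $r\le r_0$ there are smooth points $a_1,a_2,a_3\in\Sigma$, unit vectors $\omega_1,\omega_2,\omega_3$, integers $k_1=k_2\ge4$ and $k_3\ge2$, and points
\[
o=a_1+k_1r\omega_1=a_2+k_2r\omega_2,\qquad p_0=a_3+k_3r\omega_3
\]
with $|p_0-o|=2r$, such that:
\begin{itemize}
\item[(a)] $a_i$ is a nearest point of $\Sigma$ to $a_i+k_ir\omega_i$, and the latter is not the center of curvature at $a_i$;
\item[(b)] $\omega_1$ and $\omega_2$ are not parallel, and $p_0-o$ is not parallel to any $\omega_i$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:orbit}
In the setting of Lemma \ref{lem:start}, choose units so that $r=1$. There is a dense sequence of distinct points $p_0,p_1,\dots$ in the circle $\{|z-o|=2\}$ such that, with $q_\ell=(o+p_\ell)/2$:
\begin{itemize}
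\item[(a)] $|p_{\ell+1}-p_\ell|\in\{1,3\}$, and $|p_\ell-p_{\ell'}|$ is not an integer if $|\ell-\ell'|\ge2$;
\item[(b)] no $p_\ell-o$ is parallel to $\omega_1$ or $\omega_2$, and $p_1-p_0$ is not parallel to $\omega_3$;
\item[(c)] $|q_\ell-p_0|$ is not an integer if $\ell\ge1$.
\end{itemize}
\end{lemma}

\subsection{The Expansion of the Equilibrium}

For a pair $F=(F^+,F^-)$ of smooth functions, let $c_j(z)=\partial_y^jR(z,0)/j!$. Each $c_j$ is linear in $F$. Define $P_1(F)=Gc_0$ and, for $k\ge2$,
\begin{equation}\label{eq:P}
P_k(F)=G\Big[\sum_{j=1}^{k-1}c_j\sum_{\substack{i_1+\dots+i_j=k-1\\ i_1,\dots,i_j\ge1}}P_{i_1}(F)\cdots P_{i_j}(F)\Big].
\end{equation}
Then $P_k$ is a homogeneous polynomial of degree $k$ in $F$. The formal power series solution of $W=sR(\cdot,GW)$ satisfies $GW=\sum_ks^kP_k(F)$. The next lemma is the core of the paper.

\begin{lemma}\label{lem:tree}
Suppose the conclusion of Lemma \ref{lem:start} holds. For every nonempty open $U\subset\R^2$, there are a finite set $J$ and an integer $k$ such that the polynomial $(t_j)_{j\in J}\mapsto P_k(\sum_{j\in J}t_jh_j)$ has a coefficient that is not smooth on $U$.
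\end{lemma}

\begin{lemma}\label{lem:continuation}
Let $F$ be an analytic structure and let $U$ be open. Suppose the mean outcome generated by $F(z,sy,v)$ is smooth on $U$ for a set of $s\in(0,1]$ of positive measure. Then every $P_k(F)$ is smooth on $U$.
\end{lemma}

\section{Proofs of Auxiliary Lemmas}\label{app:lemmaproofs}

\subsection{Proof of Lemma \ref{lem:echo}}

We have $\hat\chi(\xi)=2\pi rJ_1(r|\xi|)/|\xi|$. By the asymptotic expansion of the Bessel function, for $|\xi|\ge1$ this equals $e^{-ir|\xi|}\sigma_+(\xi)+e^{ir|\xi|}\sigma_-(\xi)$, where $\sigma_\pm$ are classical elliptic symbols of order $-3/2$. Up to a smoothing operator, $G$ is therefore a sum of two elliptic Fourier integral operators of order $-3/2$. Their canonical transformations are
\[
\kappa_\pm(z,\xi)=(z\pm r\xi/|\xi|,\xi).
\]

We use the following standard facts (H\"ormander, Sections 25.1--25.3). Such an operator moves wave front sets by its canonical transformation $\kappa$. It maps a classical Lagrangian distribution associated with $\Lambda$ to one associated with $\kappa(\Lambda)$, and orders add. The new principal symbol is nonzero at $\kappa(\lambda)$ if the old one is nonzero at $\lambda$. Lagrangian distributions associated with a conormal bundle are the conormal distributions. Since $G$ has finite range, the first fact gives (a).

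(b) For small $\eta$, only two branches reach $B(x+r\omega,\eta)$: $\kappa_+$ on covectors close to $\omega$, and $\kappa_-$ on covectors close to $-\omega$. The parallel curve is smooth near $x+r\omega$ because that point is not the center of curvature. The two branches map the two halves of the conormal bundle of $\Gamma$ into the two halves of the conormal bundle of the parallel curve. Ellipticity is preserved on each half.

(c) The product of two conormal distributions is analyzed in Greenleaf and Uhlmann (1993). We recall the part that we need. In coordinates in which the two curves are the axes,
\[
\psi g_1g_2=\iint e^{i(\zeta_1\theta_1+\zeta_2\theta_2)}\,\psi\,\sigma_1(\zeta_2,\theta_1)\sigma_2(\zeta_1,\theta_2)\,d\theta_1d\theta_2
\]
up to terms that are conormal to one of the curves. Insert a conic cutoff in $\theta$ that equals one near the directions corresponding to $\pm\omega$ and vanishes near the axes. On its support $|\theta_1|$ and $|\theta_2|$ are comparable, so the amplitude is a classical symbol in $\theta$. This part is thus conormal to the point $x$, and it is elliptic at $(x,\pm\omega)$.

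For small $\eta$, the wave front directions of all the remaining terms stay a fixed distance from $\pm\omega$. By (a), their images are smooth on $B(x+r\omega,\eta)$. Finally, $\kappa_+$ and $\kappa_-$ map the covectors at $x$ onto the outward and inward conormals of the circle. Both are elliptic over $x+r\omega$.

(d) Since the orders are below $-1$, every derivative $\partial_{\zeta_2}^jg_i$ is continuous. The same is then true of the product. So its wave front set contains only multiples of $d\zeta_1$. The product is smooth off the curve. \qed

\subsection{Proof of Lemma \ref{lem:start}}

Let $z_0$ be the center of the disc in Assumption \ref{a:disc}. The two contact points are nondegenerate minima of the distance from $z_0$ along $\Sigma$, and they are the only global minima. Near $z_0$ we therefore have $\mathrm{dist}(z,\Sigma)=\min\{\rho_1(z),\rho_2(z)\}$, where the $\rho_i$ are the smooth distances to the two arcs. Each is attained at a unique, nondegenerate foot point.

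The unit vectors $e_i=\nabla\rho_i(z_0)$ are independent. Orient the plane so that the angle from $e_1$ to $e_2$ is $\beta\in(0,\pi)$. Put $k_1=k_2=\lfloor\rho_1(z_0)/r\rfloor$. By the inverse function theorem, for small $r$ there is a point $o$ with $\rho_1(o)=\rho_2(o)=k_1r$, and $o\to z_0$ as $r\to0$.

Choose $\vartheta\in\{\pi/2,2\pi/3\}$ with $\vartheta\ne\beta$, and let $e_0$ be the unit vector at angle $\vartheta$ from $e_1$. It is parallel to neither $e_1$ nor $e_2$. On the unit circle, the functions $e\mapsto(\rho_i(o+2re)-\rho_i(o))/r$ converge in $C^1$ to $2e\cdot e_i$. At $e_0$, the limit for $i=1$ has the value $0$ or $-1$ and a nonzero derivative. So for small $r$ there is $p_0=o+2re$, with $e\to e_0$, such that $\rho_1(p_0)=k_3r$ and $k_3\in\{k_1,k_1-1\}$. Since $|\vartheta-\beta|<\vartheta$, we have $e_0\cdot e_2>e_0\cdot e_1$. Hence $\rho_2(p_0)>\rho_1(p_0)$ for small $r$.

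Let $\omega_1=\nabla\rho_1(o)$, $\omega_2=\nabla\rho_2(o)$ and $\omega_3=\nabla\rho_1(p_0)$, and let the $a_i$ be the corresponding foot points. Then (a) holds. Part (b) holds for small $r$, because $(\omega_1,\omega_2,\omega_3,e)\to(e_1,e_2,e_1,e_0)$. \qed

\subsection{Proof of Lemma \ref{lem:orbit}}

In a circle of radius $2$, chords of lengths $1,2,3,4$ subtend the angles $\varphi_1,\pi/3,\varphi_3,\pi$, where
\[
e^{i\varphi_1}=\frac{7+\sqrt{-15}}8,\qquad e^{i\varphi_3}=\frac{-1+3\sqrt{-7}}8.
\]
The numbers $\varphi_1,\varphi_3,\pi$ are linearly independent over $\mathbb Q$. Otherwise $e^{ij\varphi_1}=e^{ij'\varphi_3}$ for some integers $(j,j')\ne(0,0)$. This common value lies in $\mathbb Q(\sqrt{-15})\cap\mathbb Q(\sqrt{-7})=\mathbb Q$, so it is $\pm1$. One of the two displayed numbers would then be a root of unity. But their traces are $7/4$ and $-1/4$, so neither is an algebraic integer.

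For $\alpha\in\{\pm\varphi_1,\pm\varphi_3\}$, let $p_\ell$ be the rotation of $p_0$ about $o$ by $\ell\alpha$. Density, distinctness and (a) follow from independence. The four sets $\{\ell\alpha:\ell\ge1\}$ are disjoint modulo $\pi$, and the four possible chords $p_1-p_0$ are pairwise non-parallel. So each of $\omega_1,\omega_2,\omega_3$ makes (b) fail for at most one value of $\alpha$. We choose a remaining value.

For (c), note that $|q_\ell-p_0|^2=5-4\cos\ell\alpha$. This is the square of an integer only if $\cos\ell\alpha\in\{1,1/4,-1\}$. The values $\pm1$ are excluded for $\ell\ge1$. The value $1/4$ gives $\cos2\ell\alpha=-7/8$, so that $2\ell\alpha\equiv\pi\pm\varphi_1$ modulo $2\pi$. In this relation $\varphi_1$ has an odd coefficient, which contradicts independence. \qed

\subsection{Proof of Lemma \ref{lem:tree}}

Choose units so that $r=1$, and put $x_i=a_i+\omega_i$ for $i=1,2,3$. By Lemma \ref{lem:start}(a), for $1\le j<k_i$ the point $a_i+j\omega_i$ has $a_i$ as its only nearest point in $\Sigma$, and it is not the center of curvature at $a_i$. In particular, $x_i$ determines $a_i$ and $\omega_i$. By Lemma \ref{lem:start}(b), the three points $x_i$ are therefore distinct.

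Split $D$ by a cutoff equal to one near $a_i$, and apply Lemma \ref{lem:echo}(a) and (b). This shows that, for small $\eta$, $\nu$ is a front of order $-5/2$ on $B(x_i,\eta)$, along a curve parallel to $\Sigma$ with normal $\omega_i$ at $x_i$.

\subsubsection*{Step 1: The target point}

The distances from a point $z\in U$ to the circle $\{|p-o|=2\}$ fill the interval $[\,||z-o|-2|,\ |z-o|+2\,]$. This interval contains a positive integer $L$. So the set of pairs $(p,\omega)$, with $p$ on the circle, $|\omega|=1$ and $p+L\omega\in U$, is open and nonempty.

For $1\le j\le L$, the map $(p,\omega)\mapsto p+j\omega$ is a local diffeomorphism except where $\omega$ is parallel to $p-o$. The preimage of $S_\nu$ is therefore closed and null. Since the $p_\ell$ are dense, there are $N\ge1$ and an open arc of directions $\omega$ for which $p_N+L\omega\in U$ and $p_N+j\omega\notin S_\nu$ for $1\le j\le L$.

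After discarding finitely many directions, we can choose $\omega_*$ in this arc so that:
\begin{itemize}
\item $\omega_*$ is parallel to neither $p_N-o$ nor $p_N-p_{N-1}$;
\item none of the points $p_N+j\omega_*$, $1\le j\le L$, is among $q_0,\dots,q_N,x_1,x_2,x_3$;
\item the point $z_*=p_N+L\omega_*$ is at non-integer distance from each of $o$, $p_0,\dots,p_{N-1}$ and $x_1,x_2,x_3$.
\end{itemize}

\subsubsection*{Step 2: The tree}

We consider rooted trees whose vertices are leaves, unary vertices (one child) or binary vertices (two children). Each non-leaf vertex has a \emph{location} in $\R^2$. Its \emph{label} consists of its location and its number of children. If $|x'-x|$ is a positive integer, the \emph{straight path} from $x$ to $x'$ is the string of unary vertices located at those interior points of the segment that are at integer distance from $x$. Each is the child of the next one in the direction of $x'$.

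The tree $T_*$ is built as follows.
\begin{itemize}
\item There are $N+1$ binary vertices at $o$. Each is joined to two leaves, by straight paths from $a_1$ and from $a_2$.
\item There is one binary vertex at each of $p_0,\dots,p_N$. Each is joined to its own vertex at $o$ by the straight path through $q_\ell$.
\item For $\ell\ge1$, the second branch of the vertex at $p_\ell$ is the straight path from the binary vertex at $p_{\ell-1}$. For $\ell=0$, it is the straight path from $a_3$, with a leaf at the bottom.
\item The straight path from $p_N$ to $z_*$ is placed on top. The root is thus located at $z_*-\omega_*$.
\end{itemize}

We record two facts. First, $\nu$ is smooth near $z_*$ and near every location other than $x_1,x_2,x_3$. On the top path this follows from Step 1. All other such locations are at distance at least $2$ from $\Sigma$, because $k_1\ge4$.

Second, exactly one vertex is located at $x_3$, and exactly one at each of $q_0,\dots,q_N$. For $x_3$ this follows from Step 1 and the distances to $\Sigma$. For $q_\ell$ we check the other paths in turn. The paths from $a_1$ and $a_2$ miss it by Lemma \ref{lem:orbit}(b). The path from $a_3$ misses it by Lemma \ref{lem:orbit}(c) if $\ell\ge1$, and by Lemma \ref{lem:start}(b) if $\ell=0$. Vertices inside a chord of length $3$ are at distance $\sqrt2$ from $o$. The top path misses it by Step 1.

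Let $\eta>0$ be small. For each label $(x,j)$ that occurs in $T_*$, choose from our list a pair with both entries $\psi_{x,j}(z)y^j$, where $\psi_{x,j}(x)\ne0$ and $\psi_{x,j}$ is supported in $B(x,\eta)$. Let $J$ index these pairs together with $h_0$. For a tree $T$ with such labels, define $V_w=D$ if $w$ is a leaf, and
\[
V_w=\psi_{x,j}\prod_{w'\text{ child of }w}GV_{w'}
\]
if $w$ has label $(x,j)$. Let $V_T$ be the function at the root.

Let $k$ be the number of vertices of $T_*$. Consider the monomial in $(t_j)_{j\in J}$ that has one factor for each vertex of $T_*$, with $t_0$ for the leaves. By \eqref{eq:P}, its coefficient in $P_k(\sum_{j\in J}t_jh_j)$ is
\begin{equation}\label{eq:sum}
\sum_TGV_T.
\end{equation}
The sum runs over the finitely many ordered rooted trees that have the same labels as $T_*$, with the same multiplicities. We show that this sum is not smooth near $z_*$ when $\eta$ is small.

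\subsubsection*{Step 3: The tree $T_*$ is singular at the target}

We work upward from the leaves. By Lemma \ref{lem:echo}(b), the fronts of $\nu$ at $x_1$ and $x_2$ arrive at $o$ as fronts with normals $\omega_1$ and $\omega_2$. The direction of $p_\ell-o$ is parallel to neither. By Lemma \ref{lem:echo}(c) and then (b), a front with normal parallel to $p_\ell-o$ arrives at $p_\ell$. Part (b) always applies to an expanding circle, because its center lies behind it.

The second front arriving at $p_0$ has normal $\omega_3$. It is transversal to the first by Lemma \ref{lem:start}(b), and $p_1-p_0$ is parallel to neither normal. So a front with normal parallel to $p_1-p_0$ arrives at $p_1$. For $\ell\ge1$, the three vectors $p_\ell-o$, $p_\ell-p_{\ell-1}$ and $p_{\ell+1}-p_\ell$ are pairwise non-parallel, so the argument repeats. At $p_N$ we leave in the direction $\omega_*$. We conclude that $GV_{T_*}$ is a front on $B(z_*,\eta)$. Only finitely many curves and directions occur, and they do not depend on $\eta$. So this holds for all small $\eta$.

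\subsubsection*{Step 4: A necessary condition for other trees}

Let $T$ be any tree in \eqref{eq:sum}. Give its root an auxiliary parent located at $z_*$. Call a binary vertex at $o$ \emph{repeated} if both its branches are straight paths from the same point $a_i$, $i\in\{1,2\}$, with leaves at the bottom.

Working upward, we define active children and a set $E(w)$ of unit vectors for each non-leaf vertex $w$. Let $w$ be located at $x$. A child $w'$ of $w$ is \emph{active with direction} $\pm\omega$ in two cases:
\begin{itemize}
\item $w'$ is a leaf, $x=x_i$ and $\omega=\omega_i$ for some $i$;
\item $w'$ is located at $x'$, and $\omega=x-x'$ is a unit vector in $E(w')$.
\end{itemize}
A \emph{junction} is a vertex that has two active children and is not repeated. If $w$ is a junction, let $E(w)$ be the whole unit circle. Otherwise let $E(w)$ consist of the directions of its active children. In that case it is empty or of the form $\{\pm\omega\}$.

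We claim that, for some constant $C$ and all small $\eta$, the following holds on $B(x,\eta)$. If $w'$ is not active, then $GV_{w'}$ is smooth. If $w'$ is active with direction $\pm\omega$, then all wave front directions of $GV_{w'}$ are within $C\eta$ of $\pm\omega$.

For leaves, this follows from the properties of $\nu$ established above. Now let $w'$ be located at $x'$, and suppose the claim holds for its children. Then $V_{w'}$ is supported in $B(x',\eta)$, and its wave front directions are within $C\eta$ of $E(w')$. For a repeated vertex this uses Lemma \ref{lem:echo}(b) and (d). Suppose $(z,\xi)\in\WF(GV_{w'})$, with $z\in B(x,\eta)$ and $|\xi|=1$. By Lemma \ref{lem:echo}(a), $\xi$ is within $2\eta$ of $\pm(x-x')$ and within $C\eta$ of $E(w')$. There are finitely many possible vectors $x-x'$ and finitely many possible closed sets $E(w')$, none depending on $\eta$. For small $\eta$ this forces $x-x'\in E(w')$, which proves the claim.

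In particular, $GV_T$ is smooth near $z_*$ unless the root is active.

\subsubsection*{Step 5: Only $T_*$ has an active root}

Suppose the root of $T$ is active. Starting from any active child of a vertex $w$, follow active children downward until a junction or a leaf is reached. Call the result a \emph{chain} into $w$. Its locations move in steps $\pm\omega$, for a single unit vector $\omega$. The chain originates either at a junction, or at a vertex located at some $x_i$, in which case $\omega=\pm\omega_i$. In both cases, the location of $w$ differs from the origin by an integer multiple of $\omega$. Junctions are binary, so they can be located only at $o,p_0,\dots,p_N$.

By the choice of $z_*$, the chain into $z_*$ originates at the binary vertex at $p_N$, which must be a junction. Suppose, by downward induction, that the binary vertex at $p_\ell$ is a junction and that those at $p_{\ell+1},\dots,p_N$ are its ancestors. The two chains into it lie in disjoint subtrees. Their possible origins are as follows.
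\begin{itemize}
\item \emph{A junction at $o$.} Such a chain passes through $q_\ell$. Only one vertex is located there, so at most one chain is of this kind.
\item \emph{A junction at $p_{\ell'}$ with $\ell'<\ell$.} By Lemma \ref{lem:orbit}(a), $\ell'=\ell-1$. There is only one binary vertex there, so at most one chain is of this kind.
\item \emph{The point $x_1$ or $x_2$.} Then $p_\ell\in o+\Z\omega_i$ with $i\in\{1,2\}$, which Lemma \ref{lem:orbit}(b) excludes.
\item \emph{The point $x_3$.} Then $p_\ell\in p_0+\Z\omega_3$, so $\ell=0$ by Lemma \ref{lem:orbit}(a) and (b). Only one vertex is located at $x_3$, so at most one chain is of this kind.
\end{itemize}
Hence one chain comes from a junction at $o$. The other comes from a junction at $p_{\ell-1}$ if $\ell\ge1$, and from $x_3$ if $\ell=0$. This completes the induction.

We have found $N+1$ junctions at $o$, lying in disjoint subtrees. Together with the junctions at $p_0,\dots,p_N$, they account for all binary vertices of $T$. So no binary vertex lies below any of them, and the chains into them originate at $x_1$, $x_2$ or $x_3$. The point $x_3$ is impossible, because $p_0-o$ is not parallel to $\omega_3$.

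Both branches of every binary vertex have now been traced, so the chains contain all unary vertices of $T$. Each chain has at least as many unary vertices as the corresponding straight path, with equality only if it is that path. Since $k_1=k_2$, these lower bounds add up to the number of unary vertices of $T_*$, whichever of $x_1$ and $x_2$ is used. This is also the number of unary vertices of $T$. So every chain is straight. Finally, a junction is not repeated, so each junction at $o$ has one path from $a_1$ and one from $a_2$.

Thus $T$ equals $T_*$ up to the order of children, and $V_T=V_{T_*}$. Near $z_*$, the sum \eqref{eq:sum} is a positive integer multiple of $GV_{T_*}$ plus a smooth function. By Step 3, it is not smooth on $U$. \qed

\subsection{Proof of Lemma \ref{lem:continuation}}

For $s\in[0,1]$, let $W_s$ be $s$ times the outcome generated by $F(z,sy,v)$. It solves $W=sR(\cdot,GW)$, where $R$ is the reaction function of $F$. By the contraction property, $s\mapsto W_s$ is continuous in $L^\infty$.

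Since $F$ is bounded and holomorphic on $\Omega$, the map $(s,W)\mapsto W-sR(\cdot,GW)$ is holomorphic near each point $(s_0,W_{s_0})$ of $\mathbb C\times L^\infty(\R^2;\mathbb C)$. Its derivative in $W$ is $I-s_0\partial_yR(\cdot,GW_{s_0})G$, which is invertible. The holomorphic implicit function theorem extends $W_s$ to a disc around each $s_0\in[0,1]$. Overlapping extensions agree on a real interval, so they fit together. We obtain a bounded holomorphic extension to a bounded convex neighborhood $\mathcal O$ of $[0,1]$. Comparing Taylor coefficients at zero gives $GW_s=\sum_ks^kP_k(F)$ near $s=0$.

Fix $\phi\in C_c^\infty(U)$. Let $g_\xi(s)$ be the Fourier transform of $\phi\,GW_s$ at $\xi$. These functions are holomorphic on $\mathcal O$. After rescaling $\phi$, they satisfy $|g_\xi|\le1$. By hypothesis, there is a set of $s$ of positive measure on which the measurable functions $\sup_\xi(1+|\xi|)^K|g_\xi(s)|$ are finite for all $K\in\mathbb N$. For each $K$, remove a subset of small measure on which this supremum is large. This leaves a compact set $A\subset(0,1]$ of positive measure and constants $C_K$ such that
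\[
|g_\xi(s)|\le C_K(1+|\xi|)^{-K}\qquad\text{for all }s\in A,\ \xi\in\R^2,\ K\in\mathbb N.
\]

Choose $\rho<\min A$ so that $\mathcal O$ contains the closed disc of radius $\rho$ around zero. A subset of the line with positive length is not polar. So the harmonic measure of $A$ in the connected domain $\mathcal O\setminus A$ is at least some $\lambda>0$ on the circle $|s|=\rho$. The two-constants theorem (Ransford 1995, Section 4.3) then says that every holomorphic $g$ on $\mathcal O$ with $|g|\le1$ satisfies
\[
\max_{|s|=\rho}|g(s)|\le\Big(\max_{s\in A}|g(s)|\Big)^\lambda.
\]
By Cauchy's inequality, the Fourier transform of $\phi P_k(F)$ is bounded by $\rho^{-k}C_K^\lambda(1+|\xi|)^{-\lambda K}$ for every $K$. Hence $\phi P_k(F)$ is smooth. Since $\phi$ was arbitrary, $P_k(F)$ is smooth on $U$. \qed

\end{document}
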